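# NetSpine: Exact limits and an optimal algorithm for estimating small altered subnetworks in sparse random networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods in computational biology search an interaction network for an *altered subnetwork*, a connected set of genes with elevated scores. We determine exactly how accurately this can be done in sparse random networks. The network has $n$ vertices, and the altered subnetwork has size $k$ with $\log n\ll k\ll n$. Scores are $N(\mu,1)$ inside the subnetwork and $N(0,1)$ outside, with $\mu$ fixed and known. Our results cover a uniformly random connected subgraph of a random regular graph, and a critical cascade conditioned on its size in a random graph with any bounded supercritical degree distribution.

We give formulas for the limits of the best possible $F$-measure and Hamming error. The best $F$-measure is zero up to a threshold $\mu_c$, which we characterize by one equation, and positive beyond it. Above $\mu_c$, a polynomial-time algorithm, NetSpine, comes within any fixed $\varepsilon$ of the optimum and estimates $k$ with expected relative error at most $\varepsilon$. In the same regime, NetMix run with the true mixture parameters has $F$-measure tending to zero for every fixed $\mu$.

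## 1 Introduction

Interaction networks are used in the analysis of genomic data in the hope that many weak signals on interacting genes add up to a strong one. The Altered Subnetwork Problem makes this hope precise: given a graph and a score at each vertex, find a connected set whose scores have an elevated mean. It is the problem behind jActiveModules [17] and heinz [12].

Reyna, Chitra, Elyanow and Raphael [22] gave the problem a statistical formulation, exhibited the size bias of its maximum likelihood estimator, and proposed the NetMix algorithm. Chitra et al. [9] later proved asymptotic results on this bias and on its removal by a mixture model. The simulations in [22] plant a random connected subgraph and compare methods by $F$-measure. There the network added little to the scores alone, and the authors asked under what conditions a network helps. Comparing algorithms cannot settle this, because a small gain may be a property of the data or a shortcoming of the algorithms. One needs the accuracy of the best possible estimator.

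Earlier theory does not provide this quantity. The network anomaly literature mainly concerns detection [2, 4]. The closest result there is due to Arias-Castro et al. [4]: a path from the root of a binary tree is reliably detectable exactly when $\mu\ge\sqrt{2\log 2}$. Guarantees for estimation on general graphs hold up to constant or logarithmic factors [15, 23]. Sharp results for planted trees [20, 21] concern signals carried by edges. Optimal inference of cascades from vertex observations has been studied by non-rigorous cavity methods [7, 13].

In this paper, we compute the optimal accuracy for subnetworks of size $\log n\ll k\ll n$ in the two random models of Section 2.1. The first is the planting scheme of [22] on a random regular graph. To our knowledge, these are the first exact limits for the problem on a branching network at a fixed signal strength. Without a network, the required signal grows like $\sqrt{2\log(n/k)}$ [8]. With the network, a constant signal suffices, and we identify the constant. We then introduce NetSpine, which approaches the optimum in polynomial time without knowing $k$.

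Our analysis uses the spine description of branching processes [3, 19] and the transfer of exponentially rare events between models [1]. Our likelihood recursion is a smoothed relative of the Derrida–Retaux recursion [11] and of parking on trees [10, 14]. The picture of a mean that jumps to infinity, governed by a random walk along a spine, comes from the work on parking.

## 2 Altered Subnetworks, Cascades, and Optimal Estimation

### 2.1 Random Altered Subnetwork Problem

Consider degree sequences on $n$ vertices, with degrees in $\{1,\dots,\Delta\}$ for a fixed $\Delta$, whose empirical distributions converge. Let $\xi+1$ have the limiting law of the degree at a uniformly random half-edge. We assume $m=E\xi>1$, and set
$$p=1/m,\qquad \kappa=E[\xi(\xi-1)]/m>0 .$$
For $d$-regular graphs, $m=d-1$ and $\kappa=d-2$. Throughout, $\mu>0$ is fixed and
$$k/\log n\to\infty,\qquad k/n\to0. \tag{1}$$

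**Random Altered Subnetwork Problem.** *Draw a graph $G$ and a connected vertex set $A$ of size $k$. Given these, draw independent scores $X_v\sim N(\mu,1)$ for $v\in A$ and $X_v\sim N(0,1)$ for $v\notin A$. Estimate $A$ from $G$ and $\mathbf X=(X_v)$.*

We describe the law of $(G,A)$ using a reference law $\mathbb Q$. Under $\mathbb Q$, the multigraph $G$ is formed by pairing half-edges uniformly at random. Each half-edge is independently *open* with probability $p$. A *cascade* starts at a uniform vertex $\rho$ and passes from a vertex along each of its open half-edges. The set of vertices it reaches is $A$. We consider two models.

- **Uniform model.** $G$ is a uniform connected simple $d$-regular graph, $d\ge3$. Given $G$, the set $A$ is uniform among its connected sets of size $k$.
- **Cascade model.** $(G,A)$ has law $\mathbb Q$ conditioned on $|A|=k$.

**Definition 1.** A sequence of laws $\mathbb P$ of $(G,A)$ with $|A|=k$ is *admissible* if $\mathbb P(G,A)\le e^{o(k)}\,\mathbb Q(G,A)$ uniformly on a set of pairs $(G,A)$ whose $\mathbb P$-probability tends to 1.

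**Proposition 1.** *Under (1), both models are admissible.*

Proofs of all statements appear in the supplement below.

We assess an estimator $\hat A$ by its Hamming error $|\hat A\triangle A|$, and by
$$F(\hat A)=\frac{2|\hat A\cap A|}{|\hat A|+k},\qquad \operatorname{gain}_t(\hat A)=\frac{|\hat A\cap A|-t|\hat A|}{k}\quad(0<t<1).$$
Varying $t$ trades precision against recall.

### 2.2 The Limits of Estimation

The answer is expressed through a likelihood ratio on a Galton–Watson tree with offspring law $\xi$. Under $P_0$, all scores on the tree are $N(0,1)$. Under $P_1$, each edge is open with probability $p$, and the open cluster of the root is *altered*, meaning that its scores are $N(\mu,1)$. This cluster is critical, hence finite. Let $P_p=(1-p)P_0+pP_1$.

Put $\lambda_u=e^{\mu X_u-\mu^2/2}$ and define
$$Y^{(0)}_u=1,\qquad W_u^{(\ell)}=1-p+pY_u^{(\ell)},\qquad Y_u^{(\ell+1)}=\lambda_u\prod_{w\text{ child of }u}W^{(\ell)}_w. \tag{2}$$
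We omit the subscript at the root. Then $Y^{(\ell)}$ and $W^{(\ell)}$ are the likelihood ratios of $P_1$ and $P_p$ against $P_0$, when the tree and the scores in generations $0,\dots,\ell-1$ are observed. They converge almost surely to the full likelihood ratios $Y$ and $W$. Let
$$K(\mu)=E_p\log W\in[0,\infty].$$

Next, define a random walk $S_j=S_0+\zeta_1+\dots+\zeta_j$ with independent terms. The starting point $S_0$ has the law of $\log(pY)$ under $P_1$. Each step has the law of
$$\zeta=\log p+N(\mu^2/2,\mu^2)+\sum_{i=1}^{\hat\xi-1}\log W_i .$$
Here $P(\hat\xi=j)=jP(\xi=j)/m$, the $W_i$ have the law of $W$ under $P_p$, and all these variables are independent. Finally, let
$$\Pi=\Big(1+(1-p)\sum_{j\ge0}e^{-S_j}\Big)^{-1},\qquad \Psi(t)=E\,(1-t/\Pi)_+, \tag{3}$$
where $(1-t/0)_+=0$. Informally, $\Pi$ is the posterior probability that a typical altered vertex is altered.

If $\Pi=0$ almost surely, set $F^*(\mu)=0$. Otherwise, set $F^*(\mu)=2t_*$, where $t_*\in(0,1/2)$ is the unique solution of $\Psi(t)=t$.

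**Theorem 1.** *The equation*
$$\frac{\mu^2}{2}+\kappa K(\mu)=\log m \tag{4}$$
*has a unique positive solution $\mu_c$, and $\mu_c<\sqrt{2\log m}$. If $\mu\le\mu_c$, then $\Pi=0$ almost surely. If $\mu>\mu_c$, then $\Pi>0$ almost surely and $K(\mu)=\infty$. Moreover, $F^*(\mu)\to0$ as $\mu\downarrow\mu_c$.*

**Theorem 2.** *Assume (1). In every admissible model, for all fixed $\mu>0$ and $t\in(0,1)$,*
$$\sup_{\hat A}\mathbb E\operatorname{gain}_t(\hat A)\to\Psi(t),\qquad \sup_{\hat A}\mathbb E F(\hat A)\to F^*(\mu),\qquad \inf_{\hat A}\frac{\mathbb E|\hat A\triangle A|}{k}\to1-2\Psi(\tfrac12).$$
*Here $\hat A$ ranges over all estimators, which may use $k$, $\mu$ and the model. In particular, a positive limiting $F$-measure is attainable if and only if $\mu>\mu_c$.*

Equation (4) has a simple reading. From a typical altered vertex, one long path, the *spine*, leads to the bulk of $A$. Locating each step of this path costs $\log m$. The step supplies evidence $\mu^2/2$ from its own score and $\kappa K(\mu)$ from the side branches attached to it.

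## 3 The NetSpine Algorithm

### 3.1 Messages and Witnesses

We run (2) on the directed edges of $G$:
$$Y^{(0)}_{u\to v}=1,\qquad Y^{(\ell+1)}_{u\to v}=\lambda_u\prod_{w\sim u,\ w\ne v}\big(1-p+pY^{(\ell)}_{w\to u}\big).$$
In a multigraph, the product omits only the edge in question.

A fixed number of iterations is not enough, since any constant false positive rate swamps a set of size $o(n)$. We therefore screen the vertices first. Let $b=\Delta+1$, and let $L$ and $\beta$ be positive integers.

A directed edge $u\to v$ is a *witness at $u$* if both of the following hold:

- The non-backtracking walks from $u$ of length less than $L$ that do not start along this edge end at distinct vertices. These vertices form its *support*.
- $Y^{(L)}_{u\to v}\ge b^{7\beta L}$.

A vertex $u$ is a *candidate* if, for every $j=1,\dots,\lceil\log n\rceil$, some walk of length $\beta Lj$ from $u$ visits $j$ witnesses with disjoint supports.

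### 3.2 NetSpine Algorithm

**NetSpine algorithm.** The input is $G$, $\mathbf X$, $\mu$, $p$, a level $t$, and integers $\beta,L,r,R$.

1. Find the candidates by enumerating walks.
2. For each vertex $u$, set $u_0=u$, and let $u_{i+1}$ be the neighbor $w$ of $u_i$ that maximizes $Y^{(R)}_{w\to u_i}$. Compute
$$g(u)=\prod_{i=0}^{r-1}\frac{pY^{(R)}_{u_i\to u_{i+1}}}{1-p+pY^{(R)}_{u_i\to u_{i+1}}},$$
with $g(u)=0$ in case of a tie.
3. Output $\hat A=\{\text{candidates }u: g(u)>t\}$ and $\hat k=\sum_{\text{candidates }u}g(u)$.

**Theorem 3.** *Let $\mu>\mu_c$, $t\in(0,1)$ and $\varepsilon>0$. There are $\beta,L,r,R$, depending only on $\mu,t,\varepsilon,\Delta$ and the law of $\xi$, for which NetSpine uses polynomially many arithmetic operations and, in every admissible model satisfying (1),*
$$\limsup_n\mathbb E\big(\Psi(t)-\operatorname{gain}_t(\hat A)\big)_+\le\varepsilon,\qquad \limsup_n\mathbb E\,|\hat k/k-1|\le\varepsilon .$$
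*For $t=t_*$, also $\liminf_n\mathbb EF(\hat A)\ge F^*(\mu)-2\varepsilon$.*

## 4 Results for Specific Networks and Methods

### 4.1 Regular and Heterogeneous Networks

**Proposition 2.** *(a) For $d$-regular networks,*
$$\sqrt{2\log(d-1)}-\sqrt2\le\mu_c<\sqrt{2\log(d-1)}.$$
*(b) For every degree distribution of Section 2.1, $\big(2\Phi(\mu_c/2)-1\big)^2\le m^2\log m/(2\kappa)$, where $\Phi$ is the standard normal distribution function.*

By (a), a random regular network replaces the ratio $n/k$ in the unstructured threshold by roughly the degree. These networks have logarithmic diameter, so short distances alone do not make connectivity uninformative for small subnetworks. By (b), hubs help in the cascade model: with $m$ fixed, $\mu_c\to0$ as $\kappa\to\infty$.

### 4.2 Comparison with NetMix

With the true parameters $\alpha=k/n$ and $\mu$, NetMix [22] computes the responsibilities $r_v=\alpha\lambda_v/(1-\alpha+\alpha\lambda_v)$. It chooses $\tau$ so that exactly $k$ of them exceed $\tau$, and returns a connected set maximizing $\sum(r_v-\tau)$.

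**Proposition 3.** *Assume (1) and fix $\mu>0$. For any graphs of maximum degree at most $\Delta$ and any altered sets of size $k$, the $F$-measure of NetMix with the true parameters tends to 0 in probability.*

For $\mu>\mu_c$, the network in our models thus holds information that NetMix does not use.

## 5 Discussion

We have found the best attainable accuracy for small altered subnetworks in two sparse random network models. The accuracy rises continuously from zero at $\mu_c$, and polynomial time suffices to approach it at every signal strength.

Several questions remain. By a diagonal argument, the formulas also describe both models with $k=\lfloor\alpha n\rfloor$ when $n\to\infty$ and then $\alpha\to0$. We do not treat a fixed $\alpha$, such as the value $0.05$ used in [22]. Proposition 2(a) suggests, but does not prove, that the gain from the network becomes small once the degree is comparable to $1/\alpha$. We also leave open unknown $\mu$, unbounded degrees, and the uniform prior on irregular graphs. Finally, the exponent in the running time of the screening step is large and depends on $\varepsilon$, so practical use would require a faster screen.

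## Supplement

We write "w.h.p." for "with probability tending to 1". Let $Z_j$ be the number of altered vertices in generation $j$ under $P_1$. This is a critical branching process whose offspring law is bounded and charges 0 and 1. We use the following standard facts [5, 18]. For a constant $c\ge1$ and all $j\ge1$,
$$E_1Z_j=1,\qquad E_1Z_j^2\le cj,\qquad P_1(Z_j>0)\le c/j. \tag{5}$$
The total size equals $s$ with probability of order $s^{-3/2}$.

### S1 The spine tree

Let $\mathcal C$ be the open cluster of the root in the tree $T$. Since it is finite,
$$Y=\sum_{C\text{ finite}}P_1(\mathcal C=C\mid T)\prod_{v\in C}\lambda_v . \tag{6}$$
Restricting each product to the first $\ell$ generations gives the $P_0$-martingale $Y^{(\ell)}$. Hence $E_0|Y^{(\ell)}-Y|\le2c/\ell$ for all $\mu$. Each $Y^{(\ell)}$ is continuous in $\mu$ as an element of $L^1(P_0)$. Since $P_1$ and $P_p$ have densities $Y$ and $W$, we obtain:

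**(Continuity)** The law of $Y^{(\ell)}$ under $P_1$ and the law of $W^{(\ell)}$ under $P_p$ are weakly continuous in $(\mu,\ell)$, including at $\ell=\infty$.

The *spine tree*, with law $\hat P$, has an infinite path of altered vertices $v_0,v_1,\dots$, where $v_{i+1}$ is the parent of $v_i$. The vertex $v_0$ is the root of a $P_1$-tree. Each $v_i$ with $i\ge1$ has $\hat\xi_i-1$ further children, which are roots of $P_p$-trees. All these choices are independent.

Let $T_j$ be the subtree rooted at $v_j$. Summing over the open children of a vertex size-biases its offspring number and contributes a factor $pm=1$. By induction, for $f\ge0$,
$$E_1\sum_{v\in\mathcal C\text{ in generation }j}f(T,v)=\hat Ef(T_j,v_0). \tag{7}$$

We realize the random walk on this tree. Set $S_0=\log(pY_{v_0})$ and $\zeta_i=\log(p\lambda_{v_i})+\sum_w\log W_w$, where $w$ runs over the children of $v_i$ other than $v_{i-1}$. Then
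$$pY_{v_i}=e^{\zeta_i}W_{v_{i-1}}\ge e^{\zeta_i}\,pY_{v_{i-1}}. \tag{8}$$
Define $\Pi_r=\prod_{i<r}pY_{v_i}/W_{v_i}$. By (8) and induction,
$$1/\Pi_{r+1}=W_{v_r}e^{-S_r}=(1-p)e^{-S_r}+1/\Pi_r.$$
Therefore
$$\frac1{\Pi_r}=1+(1-p)\sum_{j<r}e^{-S_j},\qquad \Pi_r\downarrow\Pi. \tag{9}$$

**Lemma 1.** *If $K(\mu)=\infty$, then for all $H,\varepsilon>0$ we have $\hat P(Y^{(L)}_{v_j}\ge e^{HL})\to1$ as $L\to\infty$, uniformly over $\varepsilon L\le j\le L$.*

*Proof.* As in (8),
$$\log Y^{(L)}_{v_j}\ge j\log p+\log\Big(Y_{v_0}^{(L-j)}\prod_{i=1}^j\lambda_{v_i}\Big)+\sum_{i=1}^j\eta_i,\qquad \eta_i=\sum_w\log W_w^{(L-j+i-1)}.$$
The reciprocal of the bracketed product has mean 1. So the middle term is at least $-L$ with probability at least $1-e^{-L}$.

The $\eta_i$ are independent and bounded below by $\Delta\log(1-p)$. Uniformly for $i>j/2$, their laws converge to a law of mean $\kappa K=\infty$. Given $H'$, we can thus fix $M$ so that $\hat E\min(\eta_i,M)\ge H'$ for all these $i$ and all large $L$. Apply Chebyshev's inequality to the truncated sum, and take $H'$ large. ∎

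### S2 Proofs of Theorem 1 and Proposition 2

Let $K_\ell=E_p\log W^{(\ell)}$. These relative entropies are continuous in $\mu$ and increase to $K$ as $\ell\to\infty$. They are nondecreasing in $\mu$, since adding noise and rescaling lowers $\mu$. Put
$$D_\ell=\mu^2/2+\kappa K_\ell-\log m,\qquad D=\lim_\ell D_\ell=E\zeta.$$

*Step 1: the sign of $D$.* If $D\le0$, the nondegenerate walk has $\liminf S_j=-\infty$, so $\Pi=0$.

If $D>0$, fix $0<a<D$. Almost surely $S_j\ge aj$ eventually, so $\Pi>0$. By (7) and (8), $E_1[Z_j;\log Y\ge aj]\to1$. The Cauchy–Schwarz inequality and (5) give $P_1(\log Y\ge aj)\ge(1-o(1))/(cj)$. Summing over $j$ yields $E_1(\log Y)_+=\infty$. Since $W\ge\max(1-p,pY)$, we get $K=\infty$. Thus $D\le0$ if and only if $K<\infty$.

*Step 2: small $\mu$.* Let $\phi(x)=Ex^\xi$ and $x_\ell=E_0(W^{(\ell)})^2$. Then $x_0=1$ and
$$x_{\ell+1}=1-p^2+p^2e^{\mu^2}\phi(x_\ell).$$
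Since $\phi'(1)=m<m^2$, we can fix $\eta>0$ such that $e^{\mu^2}\phi(1+\eta)\le1+m^2\eta$ for all small $\mu$. Induction gives $x_\ell\le1+\eta$, and Jensen's inequality gives $K\le\log(1+\eta)$.

The function $D$ is nondecreasing and lower semicontinuous. So $\{\mu>0:D\le0\}=(0,\mu_c]$ for some $\mu_c>0$. As $K>0$, we have $\mu_c<\sqrt{2\log m}$.

*Step 3: $D(\mu_c)=0$.* Suppose instead that $D(\mu_c)=-2\delta<0$. For $\mu\in(\mu_c,\mu_c+1)$, let $N$ be the first $\ell$ with $D_\ell(\mu)>-\delta$. It is finite, and $N\to\infty$ as $\mu\downarrow\mu_c$. Below, $O(1)$ is uniform in these $\mu$ and in $\ell<N$. In that range $0\le K_\ell\le(\log m)/\kappa$.

Let $M_j(\ell)=E_p(\log W^{(\ell)})^j$. We claim that
$$M_3(\ell+1)=pE_1\big(\log(pY^{(\ell+1)})\big)^3+O(1).$$
The contribution of $P_0$ is bounded, because $W^{(\ell+1)}\ge1-p$ and $E_0W^{(\ell+1)}=1$. For the contribution of $P_1$, use $E_1[1/Y^{(\ell+1)}]=1$ and the bound $|\log^3(1-p+py)-\log^3(py)|=O(1+1/y)$ for $y>0$.

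Under $P_1$, $\log(pY^{(\ell+1)})$ is the sum of a Gaussian of mean $\mu^2/2-\log m$ and $\xi$ independent copies of $\log W^{(\ell)}$ under $P_p$. Expanding the cube gives
$$M_3(\ell+1)=M_3(\ell)+3D_\ell M_2(\ell)+O(1).$$
Now $M_3(0)=0$ and $M_3(N)\ge\log^3(1-p)$, so $\delta\sum_{\ell<N}M_2(\ell)=O(N)$. Choose $\ell\in[N/2,N)$ with $M_2(\ell)=O(1/\delta)$. By uniform integrability and (Continuity), $K_\ell(\mu)\to K(\mu_c)$ as $\mu\downarrow\mu_c$.

The sequence $K_j$ is concave in $j$. To see this, let $I_j$ be the mutual information under $P_p$ between the state of the root and the data defining $W^{(j)}$. Then
$$K_{j+1}+I_{j+1}=pE_1\log Y^{(j+1)}=p\mu^2/2+K_j,$$
and $I_j$ is nondecreasing. So, for fixed $i$,
$$K_N\le K_\ell+\frac{N-\ell}{\ell-i}(K_\ell-K_i).$$
This gives $\limsup_{\mu\downarrow\mu_c}K_N\le2K(\mu_c)-K_i(\mu_c)$. Letting $i\to\infty$ gives $\limsup D_N\le-2\delta$, contradicting $D_N>-\delta$. Hence $\mu_c$ solves (4). The solution is unique because $D$ is strictly increasing where it is finite.

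*Step 4: continuity at $\mu_c$.* We have $\Psi(t)\le\hat E(1-t/\Pi_r)_+$, and the right side is continuous in $\mu$. At $\mu_c$ it tends to 0 as $r\to\infty$. So $\Psi(t)\to0$ as $\mu\downarrow\mu_c$ for every $t>0$, and hence $t_*\to0$. This proves Theorem 1. ∎

*Proof of Proposition 2.* (a) The upper bound is in Theorem 1. For the lower bound we may assume $u=\sqrt{\log m}>1$. Put $a=1/u$ and $\mu=\sqrt2(u-1)$, and let $x_\ell=E_0(W^{(\ell)})^{1+a}$. From
$$W^{1+a}\le(1-p)W^a+pY(1+p^aY^a)$$
we get
$$x_{\ell+1}\le1+p^{1+a}e^{a(1+a)\mu^2/2}x_\ell^m .$$
Our choices satisfy $a(1+a)\mu^2/2\le u-1=a\log m-1$. Since $(1+p)^m\le e$, induction gives $x_\ell\le1+p$. By Jensen's inequality, $K\le a^{-1}\log(1+p)<\infty$, so $\mu\le\mu_c$.

(b) Pinsker's inequality gives $K\ge K_1\ge2p^2(2\Phi(\mu/2)-1)^2$. Substitute this in (4). ∎

### S3 Proof of Proposition 1

*Cascade model.* With probability bounded below, $\rho$ has exactly one open half-edge. Follow the cascade from it, pairing only open half-edges. Each of the first $k$ pairings reaches a new vertex with $j$ further half-edges with probability at least $(1-o(1))P(\xi=j)$. Hence
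$$\mathbb Q(|A|=k)\ge c'(1-o(1))^kk^{-3/2}=e^{-o(k)}$$
for a constant $c'>0$, which proves admissibility.

*Uniform model.* The random pairing is simple and connected with probability bounded below, and is uniform given this event [6]. So $\mathbb P(G)=O(\mathbb Q(G))$.

Let $h=-\log p-(d-2)\log(1-p)$. Given a connected $k$-set $A$, choose a rooted spanning tree of it. The cascade equals $A$ if it starts at the root, the $k-1$ outward half-edges of the tree are open, and the $(d-2)k+2$ half-edges at $A$ outside the tree are closed. Thus $\mathbb Q(A\mid G)\ge e^{-hk-o(k)}$. It remains to show that w.h.p. $G$ has at least $e^{hk-o(k)}$ connected $k$-sets.

For each $\delta>0$ there is $\gamma>0$ such that w.h.p. every set $C$ of at most $\gamma n$ vertices has at least $(d-2-\delta)|C|$ neighbors outside $C$ [16, Theorem 4.16]. Fix a connected set of size $s=\lfloor\delta k\rfloor+1$, and let $k'=k-s$. Take a word with $k'$ ones and $(d-2)k'$ zeros, in which every prefix has at most $d-2$ zeros for each one. At each letter, consider the first outside neighbor of the current set that has not been rejected. Add it if the letter is 1, and reject it permanently otherwise.

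At least $(d-2)s-\delta k>0$ such neighbors are always available, and distinct words give distinct $k$-sets. Every word with these letter counts has a rotation with the prefix property. So the number of connected $k$-sets is at least
$$\frac1{(d-1)k'}\binom{(d-1)k'}{k'}=e^{h(1-\delta)k-O(\log k)}.$$
Let $\delta\to0$ slowly. ∎

For any admissible $\mathbb P$, we give all auxiliary variables their conditional law under $\mathbb Q$ given $(G,A)$. Then, for events $\mathcal E$ and constants $a>0$,
$$\mathbb Q(\mathcal E,\ |A|=k)\le e^{-ak}\quad\Longrightarrow\quad\mathbb P(\mathcal E)\to0. \tag{10}$$

### S4 Cutting the subnetwork into blocks

Fix $L\ge2$. We generate $\mathbb Q$ by pairing half-edges as needed. A half-edge is *live* if it is open, it is unpaired, and the cascade reaches its vertex through edges already paired. We divide the vertices seen so far into *blocks* and keep a *record*. Initially the only block is $\{\rho\}$, and we record $\rho$ and the states of its half-edges. While a live half-edge exists, we perform the following step.

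Pair the first live half-edge. If it leads to a new vertex $w$, explore breadth first from $w$, pairing all half-edges of the new vertices in generations $0,\dots,L-2$. The new vertices form a block with root $w$. A *collision* is a pairing that leads to a vertex already seen.

- If the step has no collision, its block is a tree with at most $L$ generations. Call it *sealed*, and record only its live half-edges, which we call its *exits*.
- Otherwise, record the states of all half-edges in the new block and in every block hit by a collision. These blocks are unsealed from then on.

At the end, all of $A$ has been seen, and we pair the remaining half-edges at random.

During the exploration, the only paired edges leaving a sealed block are its entry edge and edges at its exits. So the cascade can enter it only at vertices already reachable from its root within the block. It follows that $A$ meets each block that stays sealed in the open cluster of its root. It also follows that $G$ and the record determine the live half-edges at each step, and determine $A$ outside the sealed blocks.

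Given $G$, a value of the final record is therefore an intersection of events that each concern one block. For a sealed block, the event prescribes only its exits. The likelihood of $\mathbf X$ also factors over blocks. We conclude:

**(Independence)** Under $\mathbb Q$, given $G$, $\mathbf X$ and the record, the clusters in the sealed blocks are independent. Each has the law of a $P_1$-cluster conditioned on the shape, scores and exits of its block.

An *ideal block* consists of the first $L$ generations of a $P_1$-tree, together with the states of the edges to generation $L$. When $|A|=k$, there are $N\le\Delta k$ steps, each with at most $\Delta^L$ pairings. Only $o(n)$ vertices are seen in the first $\Delta k$ steps. We can thus couple these steps with independent ideal blocks $B_1,B_2,\dots$ so that, given the past, step $i$ has no collision and produces $B_i$ with probability $1-o(1)$, uniformly.

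Call a step and its block *good* if the coupling succeeds and the block stays sealed.

**Lemma 2.** *In an admissible model, the number of steps that are not good is $o(k)$ in probability. For each bounded function $f$ of a block,*
$$\frac1k\sum_{B\text{ good}}f(B)\to\frac1LE_1f\quad\text{in probability.}$$

*Proof.* Fix $\eta>0$. Under $\mathbb Q$, more than $\eta k$ of the first $\Delta k$ couplings fail with probability at most $2^{\Delta k}o(1)^{\eta k}$. Each failure affects at most $\Delta^L+1$ blocks. By Hoeffding's inequality and a union bound,
$$\max_{j\le\Delta k}\Big|\sum_{i\le j}(f(B_i)-E_1f)\Big|\le\eta k$$
except with exponentially small probability. Both statements pass to $\mathbb P$ by (10). Taking $f$ to be the number of altered vertices, which has mean $L$, shows that $N/k\to1/L$. The lemma follows. ∎

**Lemma 3.** *Let $f(u)$ be a bounded function of the unlabeled graph and scores within a fixed distance of $u$. In an admissible model, for each $r\ge0$,*
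$$\frac1k\sum_{u:\ \operatorname{dist}(u,A)\le r}f(u)\to\hat E\big[f(v_0)/\Pi_r\big]\quad\text{in probability.}$$

*Proof.* First take $r=0$, so that $\Pi_r=1$, and allow $f$ to depend also on which nearby vertices are altered. Let $s$ be its radius. For a vertex in generation $j$ of a good block, with $s<j<L-s-1$, the ball of radius $s$ lies inside the block. Apply Lemma 2 and (7) to these generations. The other generations hold an asymptotic fraction $(2s+2)/L$ of $A$. Letting $L\to\infty$ proves this case.

For general $r$, share each term $f(u)$ equally among the vertices of $A$ nearest to $u$, and apply the first case. In the spine tree the nearest altered vertex is unique. The vertices at distance $j\ge1$ assigned to $v_0$ are its descendants at depth $j$ whose path from $v_0$ begins with a closed edge.

Sum over these vertices and view the tree from each of them. By size-biasing as in (7), this gives $(1-p)m^j$ times a probability law. That law is $\hat P$, modified so that all of $T_{j-1}$ is unaltered. On the tree and scores, the likelihood ratio of $\hat P$ against the modified law is
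$$Y_{v_0}\prod_{i=1}^{j-1}\big(me^{\zeta_i}\big)=m^je^{S_{j-1}}.$$
So distance $j$ contributes $(1-p)\hat E[f(v_0)e^{-S_{j-1}}]$. Sum over $j$ and use (9). ∎

Taking $f=1$ shows that $\hat E[1/\Pi_r]\le b^r$.

### S5 No estimator does better

**Lemma 4.** *In an admissible model, for any estimators $\hat A$ and any $\varepsilon>0$, w.h.p. $\operatorname{gain}_t(\hat A)\le\Psi(t)+\varepsilon$.*

*Proof.* Write $\psi(x)=(1-t/x)_+$ and $\pi_v=\mathbb Q(v\in A\mid G,\mathbf X,\text{record})$. Condition on $G$, $\mathbf X$, the record, and any randomization of $\hat A$. The variable
$$\mathbf 1_{v\in\hat A}(\mathbf 1_{v\in A}-t)-\mathbf 1_{v\in A}\psi(\pi_v)$$
then has mean at most $(\pi_v-t)_+-\pi_v\psi(\pi_v)=0$.

Sum these variables over the sealed blocks. By (Independence) and Hoeffding's inequality, for each $\eta>0$ the event that $N\le\Delta k$ and the sum exceeds $\eta k$ has exponentially small $\mathbb Q$-probability. Outside the sealed blocks, only vertices of $A$ can increase the gain, and by Lemma 2 there are $o(k)$ of them.

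In a sealed block, $\pi_v$ is a function of the block and of $v$. Let $\pi_{j,L}$ be this function evaluated at $v_0$ in the first $L$ generations of $T_j$. By (10), Lemma 2 and (7), w.h.p.
$$\operatorname{gain}_t(\hat A)\le\frac1L\sum_{j<L}\hat E\psi(\pi_{j,L})+\frac\varepsilon2. \tag{11}$$

Fix $r$ and let $j\ge r$. The vertex $v_0$ can be altered only if $v_r$ is. So $\pi_{j,L}$ is at most the corresponding probability conditioned also on $v_r$ being altered. That probability depends only on the part of the block inside $T_r$.

Under $\hat P$, the altered set in $T_r$ is finite. So almost surely $T_r$ contains no exit once $L-j$ is large. The conditional probability is then a ratio of two sums of the form (6) for $T_r$. Both run over clusters contained in the block, and the numerator is restricted to clusters containing $v_0$. As $L-j\to\infty$, the numerator and denominator increase to $Y_{v_r}\Pi_r$ and $Y_{v_r}<\infty$.

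Hence the average in (11) has upper limit at most $\hat E\psi(\Pi_r)$ as $L\to\infty$. This bound decreases to $\Psi(t)$ as $r\to\infty$. ∎

### S6 The screening step

For a given starting vertex, there are at most $\Delta^sb^{s+1}\le b^{3s}$ ways to choose a walk of length $s$ and mark at most one directed edge at each position. NetSpine uses $s=O(\log n)$, so it runs in polynomial time.

**Lemma 5.** *Let $r\ge4\beta L$. Given any $G$ and $A$, the expected number of candidates at distance more than $r$ from $A$ is at most $kb^{-r}+1$.*

*Proof.* Let $u$ be at distance $z>r$ from $A$, possibly infinite. Put
$$j=\min\big(\lceil\log n\rceil,\ \lfloor z/(\beta L)\rfloor-1\big),\qquad s=\beta Lj.$$
Every support met by a walk of length $s$ from $u$ avoids $A$. The corresponding messages have mean 1, and are independent when their supports are disjoint. By Markov's inequality and a union bound, $u$ is a candidate with probability at most $b^{3s}b^{-7s}=b^{-4s}$.

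If $j=\lceil\log n\rceil$, this is at most $1/n$. Otherwise $s\ge z-2\beta L\ge z/2$, and it is at most $b^{-2z}$. At most $kb^z$ vertices lie at distance $z$ from $A$. Sum over $z>r$. ∎

**Lemma 6.** *Let $\mu>\mu_c$, $0<\varepsilon<1/4$ and $\beta=2+\lceil8c^2/\varepsilon^3\rceil$. For all large $L$ the following holds w.h.p. in every admissible model. For all but $4\varepsilon k$ vertices $v\in A$, every vertex within distance $L$ of $v$ is a candidate.*

*Proof.* Call a good block *tall* if it has an altered vertex in generation $\lceil\varepsilon L\rceil$. Call it *strong* if it is tall and $Y^{(L)}\ge b^{7\beta L}$ at its root. A strong block is the support of a witness at its root, and different blocks are disjoint.

Let $s(B)$ count the altered vertices of a block $B$. By (5), an ideal block is tall with probability at most $c/(\varepsilon L)$, and $E_1s(B)^2\le cL^3$. By (7), Theorem 1 and Lemma 1, for large $L$,
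$$E_1[s(B);\ B\text{ not strong}]\le\lceil\varepsilon L\rceil+\sum_{\varepsilon L\le j<L}\hat P\big(Y_{v_j}^{(L)}<b^{7\beta L}\big)\le2\varepsilon L.$$
Lemma 2 now shows that w.h.p.:

1. at most $2ck/(\varepsilon L^2)$ blocks are tall or not good, counting $\{\rho\}$;
2. $\sum_{B\text{ good}}s(B)^2\le2ckL^2$;
3. all but $3\varepsilon k$ vertices of $A$ lie in strong blocks.

By item 3 and (1), there are more than $\lceil\log n\rceil$ strong blocks.

The *parent* of a block is the block containing the half-edge from which its step started. A good parent has an exit, so it is tall. The nonempty blocks in item 1 therefore form a tree, in which adjacent blocks have roots at distance at most $L$ in $G$. Traversing this tree gives a closed walk in $G$ of length at most $4ck/(\varepsilon L)$ through the roots of all strong blocks.

List these roots cyclically in order of first visit, and let $x_i$ be the length of the walk from the $i$th to the next. Call the $i$th strong block *remote* if $x_i+\dots+x_{i+j-1}>(\beta-2)Lj$ for some $j\ge1$. The maximal ergodic inequality for a cyclic shift says that at most $\sum_ix_i/a$ indices have a forward average exceeding $a$. So at most $4ck/(\varepsilon(\beta-2)L^2)$ blocks are remote. By item 2 and the Cauchy–Schwarz inequality, the number of altered vertices in them is at most
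$$k\sqrt{8c^2/(\varepsilon(\beta-2))}\le\varepsilon k.$$

Let $v$ lie in a strong block that is not remote, and let $u$ be within distance $L$ of $v$. Walk from $u$ to the root of that block in at most $2L$ steps, and then follow the closed walk. For each $j\le\lceil\log n\rceil$, this visits $j$ witnesses with disjoint supports within $\beta Lj$ steps. So $u$ is a candidate. ∎

### S7 Proofs of Theorems 2 and 3

Let $\mu>\mu_c$ and $0<\eta<1$. We choose the parameters in the following order.

First, since $\Pi>0$, we can fix $r_0$ with $\hat E[\Pi/\Pi_{r_0}]\ge1-\eta$. Second, choose $\beta$ and $L\ge r_0$ by Lemma 6, applied with $\eta b^{-r_0}/4$ in place of $\varepsilon$. Then w.h.p. at most $\eta k$ vertices within distance $r_0$ of $A$ fail to be candidates. Third, choose $r\ge4\beta L$ with $b^{-r}\le\eta$. By Lemma 5, the number $U$ of candidates farther than $r$ from $A$ satisfies $\mathbb EU\le\eta k+1$.

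To choose $R$, consider step 2 of NetSpine on the spine tree as $R\to\infty$. The messages into $v_i$ from its children converge to finite limits. The message from $v_{i+1}$ has the law of $Y^{(R)}_{v_R}$, so it tends to infinity in probability by Lemma 1. Thus the algorithm started at $v_0$ follows the spine for $r$ steps with probability tending to 1, and $g(v_0)\to\Pi_r$ in probability.

Since $1/\Pi_r$ is integrable and $\Pi\le\Pi_r\le\Pi_{r_0}$, dominated convergence lets us fix $R$ such that, with $g=g(v_0)$,
$$\hat E\big[\mathbf 1_{g>t}(1-t/\Pi_r)\big]\ge\Psi(t)-\eta,\qquad \hat E[g/\Pi_r]\le1+\eta,\qquad \hat E[g/\Pi_{r_0}]\ge1-2\eta .$$

In $G$, w.h.p.,
$$k\operatorname{gain}_t(\hat A)\ge\sum_{v\in A}\mathbf 1_{g(v)>t}-t\sum_{\operatorname{dist}(u,A)\le r}\mathbf 1_{g(u)>t}-\eta k-U,$$
$$\sum_{\operatorname{dist}(u,A)\le r_0}g(u)-\eta k\ \le\ \hat k\ \le\sum_{\operatorname{dist}(u,A)\le r}g(u)+U .$$
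By Lemma 3, w.h.p.
$$\operatorname{gain}_t(\hat A)\ge\Psi(t)-3\eta-U/k,\qquad|\hat k/k-1|\le4\eta+U/k.$$
On the exceptional event, both errors are at most $1+b^r+U/k$. Taking expectations and $\eta\le\varepsilon/5$ gives the two bounds in Theorem 3. Its claim about $F$ follows from $\Psi(t_*)=t_*$ and the identity
$$F(\hat A)-2t=\frac{2k}{k+|\hat A|}\big(\operatorname{gain}_t(\hat A)-t\big). \tag{12}$$

For Theorem 2, Lemma 4 and the bound $\operatorname{gain}_t\le1$ give $\limsup_n\sup_{\hat A}\mathbb E\operatorname{gain}_t\le\Psi(t)$. The matching lower bound comes from Theorem 3 when $\mu>\mu_c$, and from $\hat A=\varnothing$ when $\mu\le\mu_c$. The Hamming limit follows from $|\hat A\triangle A|/k=1-2\operatorname{gain}_{1/2}(\hat A)$.

Finally, Lemma 4 and (12) bound the limiting $F$-measure by $2t$ whenever $\Psi(t)\le t$. For $\mu>\mu_c$, take $t=t_*$, which matches Theorem 3. For $\mu\le\mu_c$, let $t\downarrow0$. ∎

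### S8 Proof of Proposition 3

Define $x$ by $1-\Phi(x)=2\alpha$. Then $x\to\infty$ and $\alpha e^{\mu x}\to0$. W.h.p. more than $k$ scores exceed $x$, and so $r_v/\tau\le2e^{\mu(X_v-x)}$ for all $v$. The output $C$ has nonnegative weight, which gives
$$\sum_{v\in C}e^{\mu(X_v-x)}\ge|C|/2. \tag{13}$$
If $F(C)\ge\varepsilon$, then $|C|\ge\varepsilon k/2$. We show that w.h.p. no connected set this large satisfies (13). Fix $a$ with $e^{\mu a}=8$, and split the scores into three ranges.

Scores below $x-a$ contribute at most $|C|/8$.

Each score exceeds $x-a$ with probability $o(1)$, and there are at most $n\Delta^{2s}$ connected sets of size $s$. By (1),
$$\sum_{s\ge\varepsilon k/2}n\Delta^{2s}2^s\,o(1)^{s/64}\to0.$$
So w.h.p. every connected set of size $s\ge\varepsilon k/2$ contains at most $s/64$ such scores. Those in $[x-a,x+a]$ then contribute at most $|C|/8$.

Scores above $x+a$, summed over the whole graph, have expected contribution
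$$O\big(ne^{-\mu x}(1-\Phi(x+a-\mu))+ke^{-\mu x}\big)=O\big(ke^{-ax}+ke^{-\mu x}\big)=o(k).$$

The total is w.h.p. at most $|C|/4+o(k)$, which contradicts (13). ∎
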